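\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bE{\mathbf E}
\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bM{\mathbf M}
\def\bN{\mathbf N}\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bR{\mathbf R}
\def\bS{\mathbf S}\def\bT{\mathbf T}\def\bU{\mathbf U}\def\bV{\mathbf V}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bn{\mathbf n}\def\bp{\mathbf p}
\def\bq{\mathbf q}\def\bs{\mathbf s}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bPi{\boldsymbol\Pi}\def\bSig{\boldsymbol\Sigma}
\def\bLam{\boldsymbol\Lambda}\def\btau{\boldsymbol\tau}
\def\cH{\mathcal H}\def\cK{\mathcal K}\def\cS{\mathcal S}\def\cX{\mathcal X}
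\def\Real{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Shuffled Linear Regression for Every Simple Spectrum via Robust Sign Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffled linear regression (SLR) asks for latent features from linear measurements whose order has been lost. With many samples, the order can be sought by matching the eigenvectors of the sample covariance to those of the model. Each eigenvector is known only up to sign, and the usual remedies either try exponentially many signs or discard them and fail on symmetric sensing matrices. We give a polynomial-time algorithm that aligns any two $m$-row matrices over row permutations and column signs. Its largest entrywise error is within a factor $\mathcal O(\ln^3m)$ of the optimum, for any number of columns. A factor $o(\ln m/\ln\ln m)$ is impossible unless NP has quasi-polynomial algorithms. As a consequence, SLR with $t$ samples is solvable in polynomial time at the rate $1/t$ for every sensing matrix whose signal covariance has distinct nonzero eigenvalues. For a given condition number, the required sample size is polylogarithmic in $m$. With polynomially many samples, the method attains the reconstruction error of least squares with a known permutation, including its leading constant, however small the noise. Under the learning-with-errors assumption, the polylogarithmic guarantee already fails at eigenvalue multiplicity two.
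\end{abstract}

\section{Introduction}
In many sensing systems the measured values arrive without the labels that say which sensor produced them. Examples include header-free communication, anonymized records, and the registration of point clouds. The resulting estimation problem is called \emph{shuffled linear regression (SLR)} or unlabeled sensing \cite{UHV,PWC18}. Its observation model is
\begin{align}\label{model}
\by_i=\bPi^\star\bA\bx_i^\star+\bn_i,\qquad i=1,\dots,t.
\end{align}
The sensing matrix $\bA\in\Real^{m\times n}$ is known. The features $\bx_i^\star$, the noise vectors $\bn_i$, and the permutation matrix $\bPi^\star$ are not.

Least squares (LS) over both the permutation and the features is NP-hard \cite{PWC18}. Liu and Scaglione \cite{LS} proposed to avoid this search when $t$ is large, by aligning the eigenvectors of the sample covariance with those of the unshuffled signal covariance. Their aim was an efficient estimator for a \emph{general} sensing matrix, with a spectral gap as the only structural condition.

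The obstacle is that $k$ eigenvectors come with $2^k$ choices of sign. The method of \cite{LS} takes absolute values. We show in Section~\ref{sec:abs} that this can erase all information about the permutation, even when $t=\infty$. This paper determines the signs in polynomial time, for arbitrary matrices and in the presence of noise, and so obtains an estimator of the intended generality.

\subsection{Related Work}
Pananjady, Wainwright, and Courtade \cite{PWC17} proved that the exact shuffled LS solution has reconstruction error $\mathcal O(\sigma^2(n/m+\ln m/t))$ at noise variance $\sigma^2$. They also gave two efficient methods. Singular value thresholding attains this order for $t\geq m$, but it outputs neither a permutation nor features. Leverage-score sorting outputs both, but its guarantee needs noiseless data and distinct scores. Ref.~\cite{LS} states an excess error of order $1/\sqrt t$ for spectral matching, and exact recovery for $t\gtrsim m^3k^5/\delta^2$, where $\delta$ is the spectral gap. The statistical limits of covariance alignment, without a bound on running time, are studied in \cite{HRS}.

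Efficient guarantees with noise and few samples are known for Gaussian designs. Ref.~\cite{ZL} treats permutations with many fixed points, and \cite{NSX} treats Procrustes matching at constant correlation. Low-degree barriers appear in \cite{Li}. These analyses use the randomness of the design.

Absolute values of eigenvectors were introduced for graph matching by Umeyama \cite{Ume}. The common alternative enumerates all signs \cite{Zh,GL}. In particular, Kurlin \cite{Kur} uses the bottleneck distance minimized over signs as a metric on point clouds, at a cost exponential in the dimension. Convex relaxations succeed under further conditions on the eigenvectors or the points \cite{ABK,DL}.

The closest algorithms to ours are the exact isomorphism tests. Leighton and Miller \cite{LM} handled simple spectrum, where the signs can be found by linear algebra modulo two. Babai, Grigoryev, and Mount \cite{BGM} handled every bounded multiplicity, and Hordan, Dym, and Seppelt \cite{HDS} recently revisited canonicalization for simple spectrum. These methods group rows by exact equalities. Rounding noisy entries until such equalities hold loses a factor $\mathcal O(m)$ in accuracy, and hence $\mathcal O(m^2)$ in sample size. We know of no better worst-case factor in earlier work.

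\subsection{Our Contributions}
\begin{itemize}
\item We approximate the joint alignment over permutations and signs within a factor $\mathcal O(\ln^3m)$ in polynomial time (Theorem~\ref{thm:align}). The algorithm uses only bipartite matching and Gaussian elimination.
\item For every sensing matrix with simple spectrum, we match every row with relative squared error $\mathcal O(\Gamma^2\ln^9m/t)$, where $\Gamma$ is a condition number (Theorem~\ref{thm:perm}). We assume no randomness, incoherence, or asymmetry of $\bA$.
\item We obtain the $1/t$ rate for shuffled LS (Theorem~\ref{thm:ls}). For $t\gtrsim\Gamma^2m^3n\ln m$, a variant attains the error $(1+o(1))\sigma^2n/m$ with no floor as $\sigma\to0$ (Theorem~\ref{thm:floor}).
\item We prove two limits under standard complexity assumptions. The approximation factor must be $\Omega(\ln m/\ln\ln m)$ (Theorem~\ref{thm:np}). At multiplicity two, the polylogarithmic overhead in sample size must grow to nearly $m$ (Theorem~\ref{thm:lwe}).
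\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec2} states the assumptions and Section~\ref{sec3} the algorithm. Section~\ref{sec4} gives its guarantees, Section~\ref{sec5} applies it to registration, and Section~\ref{sec6} gives the lower bounds. Section~\ref{sec7} concludes. The longer proofs are in the appendices.

We write $[m]=\{1,\dots,m\}$ and assume $m\geq3$. The set of $m\times m$ permutation matrices is $\mathcal P_m$. The group of $k\times k$ diagonal sign matrices is $\mathcal D_k$. We identify it with $\mathbb F_2^k$ and write $\aff$ for the affine hull over $\mathbb F_2$. The vectors $\bb_i,\bp_i,\bq_i$ are rows of $\bB,\bP,\bQ$, while eigenvectors $\bu_j,\bv_j$ are columns of $\bU,\bV$. Absolute values and inequalities between arrays are entrywise, and $\|\cdot\|_{\max}$ is the largest absolute entry. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes a sufficiently large absolute constant. Running times of the statistical procedures count arithmetic operations and eigendecompositions.

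\section{Problem Formulation}\label{sec2}
In \eqref{model}, the features and the noise are independent i.i.d.\ sequences with zero means and known covariances $\bC_X$ and $\bC_N$. They are sub-Gaussian: for known $K\geq1$ and $\sigma\geq0$ and all vectors $\bz$ of the appropriate size,
\begin{align*}
\|\bz^T\bx_i^\star\|_{\psi_2}^2\leq K^2\bz^T\bC_X\bz,\qquad
\|\bz^T\bn_i\|_{\psi_2}\leq K\sigma\|\bz\|_2 .
\end{align*}
Both $\bA$ and $\bPi^\star$ are arbitrary and deterministic. The matrices $\bY,\bX^\star,\bN$ collect the samples as columns.

Let the signal covariance have rank $k\geq1$, and write
\begin{align*}
\bSig=\bA\bC_X\bA^T=\bV\bLam\bV^T,\qquad \bB=\bV\bLam^{1/2}\in\Real^{m\times k}.
\end{align*}
Our structural assumption is a \emph{simple spectrum}: $\lambda_1>\dots>\lambda_k>\lambda_{k+1}=0$. Define the gap $\delta=\min_{j\leq k}(\lambda_j-\lambda_{j+1})$, the average signal power $\bar\lambda=\tr(\bSig)/m$, and the condition number
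\begin{align}\label{Gamma}
\Gamma=\Big(1+\frac{\sigma^2}{\lambda_k}\Big)\frac{\lambda_1}{\delta}+\frac{m\sigma^2}{\lambda_k}.
\end{align}
Repeating all rows of $\bA$ equally often does not increase $\Gamma$, so $\Gamma$ need not grow with $m$.

A general $\bSig$ may be invariant under some permutations, and Gaussian data cannot distinguish these. We therefore use the loss
\begin{align}\label{loss}
\mathcal L(\bPi,\bPi')=\min_{\bR}\max_{i\in[m]}
\frac{\|\be_i^T(\bPi\bB\bR-\bPi'\bB)\|_2^2}{\bar\lambda+\|\be_i^T\bPi'\bB\|_2^2},
\end{align}
where $\be_i$ is a standard basis vector and $\bR$ ranges over the orthogonal matrices commuting with $\bLam$. For a simple spectrum this means $\bR\in\mathcal D_k$. The loss vanishes exactly when $\bPi\bSig\bPi^T=\bPi'\bSig\bPi'^T$. Let $\Delta$ be the minimum of $1$ and all nonzero values of $\mathcal L$.

Given an estimate $\widehat\bPi$, the features are obtained by ordinary LS, $\widehat\bX=\bA^\dagger\widehat\bPi^T\bY$, or by the LASSO applied to $\widehat\bPi^T\bY$.

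\section{Spectral Matching with Sign Alignment}\label{sec3}
Let $\widehat\bLam$ and $\bU$ contain the $k$ leading eigenvalues and eigenvectors of $\widehat\bSig=\bY\bY^T/t-\bC_N$. Put $\widehat\bB=\bU\widehat\bLam^{1/2}$, with negative eigenvalues replaced by zero. For large $t$ we have $\widehat\bB\approx\bPi^\star\bB\bS^\star$ with an unknown $\bS^\star\in\mathcal D_k$.

\subsection{Why the Signs Are Needed}\label{sec:abs}
The estimator of \cite{LS} maximizes $\tr(|\bV||\bU|^T\bPi)$, possibly over a subset of the columns. Let $\bV$ consist of columns of a normalized Hadamard matrix that are orthogonal to $\mathbf 1$, and choose any distinct eigenvalues. All rows of $|\bV|$ are equal, so every permutation is a maximizer, for every $t$. The optimality gap $1-\frac1k\tr(\bPi^T\bPi^\star\bV\bV^T)$ averages to $1$ over these maximizers. Thus \cite[Theorem 1]{LS}, which bounds this gap by $\mathcal O(1/\sqrt t)$, needs an additional condition on $\bV$.

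We keep the signs and consider, for $\bP,\bQ\in\Real^{m\times k}$,
\begin{align}\label{align}
\min_{\bPi\in\mathcal P_m,\ \bS\in\mathcal D_k}\|\bP-\bPi\bQ\bS\|_{\max}.
\end{align}

\subsection{The Alignment Algorithm}
For a subgroup $\cK\subseteq\mathcal D_k$, define
\begin{align*}
W_{\cK}(\bP,\bQ)=\min_{\pi}\max_{i\in[m]}\min_{\bH\in\cK}\|\bp_i-\bH\bq_{\pi(i)}\|_\infty ,
\end{align*}
where $\pi$ ranges over permutations. Each row may use its own element of $\cK$. The trivial subgroup gives the bottleneck distance, which we denote by $W$. The full group gives matching by absolute values. We use subgroups between these extremes.

\smallskip\noindent\textbf{Algorithm 1.} The input is $\bP,\bQ$ and a tolerance $\epsilon\geq0$. Put $r=\lfloor\log_2m\rfloor+1$ and $J_i=\{j:|q_{ij}|>2r\epsilon\}$. Let $\cK_i$ be the group of sign matrices equal to $+1$ on $J_i$.
\begin{enumerate}
\item \textbf{Row tests}: Compute
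\[
\cS=\bigcap_{i\in[m]}\aff\{\bS\in\mathcal D_k:W_{\cK_i}(\bP,\bQ\bS)\leq\epsilon\}.
\]
\item \textbf{Shrinkage}: Apply $x\mapsto\sgn(x)(|x|-(2r+1)\epsilon)_+$ to all entries of $\bP,\bQ$, obtaining $\bar\bP,\bar\bQ$.
\item \textbf{Pair tests}: Let $\cH=\{\bS\bS':\bS,\bS'\in\cS\}$ for the current $\cS$. For $i,i'\in[m]$, put $\cK=\cH\cap\cK_i\cap\cK_{i'}$ and update
\[
\cS\leftarrow\aff\{\bS\in\cS:W_{\cK}(\bar\bP,\bar\bQ\bS)\leq\epsilon\}.
\]
Repeat until no pair changes $\cS$.
\item \textbf{Matching}: Return any $\widehat\bS\in\cS$ and a permutation $\widehat\bPi$ attaining $W(\bP,\bQ\widehat\bS)$.
\end{enumerate}
The algorithm reports failure if $\cS$ becomes empty.

The signs that pass a test need not form an affine space. Taking the hull makes the constraint linear, but errors add when signs are multiplied. We will see that each test involves only $\mathcal O(\ln m)$ independent sign flips, which limits this accumulation. The main step is then to show that the relaxed matchings, which differ from test to test, force a single true matching.

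\subsection{Application to the Sample Covariance}\label{sec:est}
The entries of $\widehat\bB$ have errors of different sizes. We allow for this through the tolerance matrix $\bT=(\tau_{ij})$, where
\begin{align}\label{tau}
\tau_{ij}=\xi\Big(\sqrt{\frac{\lambda_k}{m}}+\sum_{l=1}^k\frac{|b_{il}|}{1+|j-l|}\Big)
\end{align}
and $\xi=C_1K^2\Gamma\sqrt{\ln m/t}$ for a large absolute constant $C_1$. Let $\alpha\asymp\ln^3m$ be the factor in Theorem~\ref{thm:align} below. Map each $\bx\in\Real^k$ to the point of $\Real^{m+k}$ with coordinates
\begin{align}
\psi_i(\bx)&=\min\Big\{3\alpha,\ \max_j\frac{\big||x_j|-|b_{ij}|\big|}{\tau_{ij}}\Big\},\label{psi}\\
\phi_j(\bx)&=\sgn(x_j)\max_i\min\Big\{\frac{|x_j|}{\tau_{ij}},\ 3\alpha-\psi_i(\bx)\Big\}.\label{phi}
\end{align}
Our estimator $\widehat\bPi$ is the output of Algorithm 1 with $\epsilon=2$, where $\bP$ and $\bQ$ hold the images of the rows of $\widehat\bB$ and $\bB$.

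\section{Performance Analysis}\label{sec4}
\subsection{Alignment Error Analysis}
The first result is deterministic and holds for all inputs.

\begin{theorem}[Sign alignment]\label{thm:align}
Let $\alpha=C\ln^3m$. Algorithm 1 runs in polynomial time. If the value of \eqref{align} is at most $\epsilon$, its final affine space satisfies
\begin{align*}
\{\bS:W(\bP,\bQ\bS)\leq\epsilon\}\subseteq\cS\subseteq\{\bS:W(\bP,\bQ\bS)\leq\alpha\epsilon\}.
\end{align*}
In particular, \eqref{align} can be approximated within the factor $\alpha$ in deterministic polynomial time.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:glue} and \ref{app:align}.\end{IEEEproof}

The factor does not depend on $k$. The case $\bP=\bQ$ has a geometric meaning. The sign changes that preserve an $m$-point set to within $\epsilon$ generate a group that preserves it to within $\alpha\epsilon$, however many generators there are.

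\subsection{Permutation Estimation Error Analysis}
\begin{theorem}[Permutation error]\label{thm:perm}
Suppose the assumptions of Section~\ref{sec2} hold and $t\geq CK^4\Gamma^2\ln^9m$. With probability at least $1-m^{-10}$, the polynomial-time estimator of Section~\ref{sec:est} satisfies
\begin{align}\label{permbound}
\mathcal L(\widehat\bPi,\bPi^\star)\lesssim\frac{K^4\Gamma^2\ln^9m}{t}.
\end{align}
Consequently, $\widehat\bPi\bSig\widehat\bPi^T=\bPi^\star\bSig(\bPi^\star)^T$ on the same event if
\begin{align}\label{exact}
t\geq CK^4\Gamma^2\ln^9m/\Delta .
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:perm}.\end{IEEEproof}

Bound \eqref{permbound} controls every row, and it permits $t\ll m$. It also covers matrices with exponentially many exact or approximate symmetries.

\begin{remark}
Since $\Gamma\geq\lambda_1/\delta\geq k$, the theorem requires at least $k^2$ samples. Methods tailored to Gaussian designs, such as \cite{NSX}, can use fewer. The gain here is that the guarantee holds for each fixed matrix.
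\end{remark}

\subsection{Shuffled LS Performance}
In this subsection, $\bA$ has rank $n$ and $\bC_X$ is positive definite, so $k=n$. The noise is $\mathcal N(\mathbf 0,\sigma^2\bI_m)$. The reconstruction error is
\begin{align*}
\mathcal E=\frac{1}{mt}\|\widehat\bPi\bA\widehat\bX-\bPi^\star\bA\bX^\star\|_F^2 .
\end{align*}
With a known permutation, its expectation is $\sigma^2n/m$.

\begin{theorem}[Rate $1/t$]\label{thm:ls}
Under the conditions of Theorem~\ref{thm:perm}, with probability at least $1-3m^{-10}$,
\begin{align*}
\mathcal E\leq\sigma^2\Big(\sqrt{\frac nm}+3\sqrt{\frac{\ln m}{t}}\Big)^2+\frac{CK^4\bar\lambda\,\Gamma^2\ln^9m}{t}.
\end{align*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ls}.\end{IEEEproof}

The first term has the order proved in \cite{PWC17} for the NP-hard estimator. The second decays as $1/t$, in place of the $1/\sqrt t$ in \cite[Theorem 3]{LS}.

That second term persists at $\sigma=0$, because sampling the features rotates the eigenvectors within the signal subspace. With more samples we can remove it. Put $h=1/(4\sqrt{mn})$. For each column $j$ and integer $0\leq a\leq1/h$, choose a breakpoint in $(ah,(a+1)h)$ at distance at least $h/(2m+2)$ from all $|v_{ij}|$, $i\in[m]$. Let $\varphi$ round the magnitude of each entry of column $j$ down to the nearest breakpoint or to zero, keeping its sign. Now approximate \eqref{align} for
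\begin{align}\label{round}
\bP=\bU\bU^T\varphi(\bU),\qquad \bQ=\bV\bV^T\varphi(\bV).
\end{align}

\begin{theorem}[No error floor]\label{thm:floor}
If $t\geq CK^4\Gamma^2m^3n\ln m$, then with probability at least $1-3m^{-10}$ the estimator based on \eqref{round} satisfies
\begin{align*}
\mathcal E\leq\Big(1+\frac{C\ln^6m}{m}\Big)\frac{\sigma^2n}{m}.
\end{align*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ls}.\end{IEEEproof}

As $\sigma\to0$, the number $\Gamma$ decreases to $\lambda_1/\delta$. One sample size therefore serves all smaller noise levels, and the noiseless problem is solved exactly.

\subsection{Shuffled LASSO Performance}
Theorem~\ref{thm:perm} allows $n>m$ and sparse features. For Bernoulli--Gaussian features with $s$ nonzero entries on average, $K^2\lesssim n/s$. Suppose that only the identity permutation preserves $\bSig$. Under \eqref{exact}, our estimate then equals the LASSO estimate with known permutation, with probability at least $1-m^{-10}$. Every high-probability guarantee for the ordinary LASSO carries over, with its failure probability increased by at most $m^{-10}$.

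\section{Applications to Point Set Registration}\label{sec5}
Consider two sets of $m$ points in $\Real^k$ related by
\begin{align*}
\bP=\bPi^\star\bQ\bR+\mathbf 1\mathbf c^T+\bE .
\end{align*}
The orthogonal matrix $\bR$ and the translation $\mathbf c$ are unknown. The error $\bE$ is arbitrary, with rows of Euclidean norm at most $\epsilon$. Let $\widetilde\bP,\widetilde\bQ$ be the centered matrices. In this section, $\bU,\bV$ denote the ordered eigenvector matrices of $\widetilde\bP^T\widetilde\bP/m$ and $\widetilde\bQ^T\widetilde\bQ/m$. Approximate \eqref{align} for $\widetilde\bP\bU$ and $\widetilde\bQ\bV$, and set $\widehat\bR=\bV\widehat\bS\bU^T$.

\begin{corollary}
Suppose the rows of $\widetilde\bQ$ have norm at most $\rho$, where $\rho\geq\epsilon$, and the eigenvalues of $\widetilde\bQ^T\widetilde\bQ/m$ are at least $\delta$ apart. Then
\begin{align*}
\|(\widetilde\bP-\widehat\bPi\widetilde\bQ\widehat\bR)\bU\|_{\max}\leq\alpha(2+23\rho^2/\delta)\epsilon .
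\end{align*}
\end{corollary}
\begin{IEEEproof}
The centered error has rows of norm at most $2\epsilon$, so it changes the second-moment matrix by at most $8\rho\epsilon$ in spectral norm. The Davis--Kahan theorem \cite{YWS} gives $\|\bu_j-s_j\bR^T\bv_j\|_2\leq2^{3/2}\cdot8\rho\epsilon/\delta$ for suitable signs $s_j$. The value of \eqref{align} is thus at most $(2+23\rho^2/\delta)\epsilon$, and Theorem~\ref{thm:align} applies.
\end{IEEEproof}

For three-dimensional images one can try all eight signs. The corollary is meant for high-dimensional point sets, where enumeration is too costly.

\section{Computational Limits}\label{sec6}
A nearly logarithmic loss in Theorem~\ref{thm:align} is unavoidable.

\begin{theorem}[Hardness of alignment]\label{thm:np}
There is a constant $c>0$ such that no polynomial-time algorithm approximates \eqref{align} within $c\ln m/\ln\ln m$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathcal O(\ln\ln N)})$.
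\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:np}.\end{IEEEproof}

Exact isomorphism is tractable at every bounded multiplicity \cite{BGM}, so one might expect Theorem~\ref{thm:perm} to extend in the same way. At multiplicity two, however, signs become planar rotations, and noisy angles can encode lattice problems.

We use the \emph{learning-with-errors (LWE) assumption} of Regev \cite{Reg} in the following form. Fix any constant $C_2\geq4$ and a prime $q\in[d^{C_2},2d^{C_2}]$. Let $\bG\in\mathbb Z_q^{d^2\times d}$ and $\bs\in\mathbb Z_q^d$ be uniform, and let $\bw$ have independent rounded $\mathcal N(0,d)$ entries. Then no randomized polynomial-time algorithm finds $\bs$ from $(\bG,\bG\bs+\bw\bmod q)$ with probability at least $1/3$ for all large $d$.

In the next theorem, $\delta$ is the smallest gap between distinct eigenvalues, including zero. An algorithm is a randomized Turing machine that may read its real inputs to any precision.

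\begin{theorem}[Multiplicity two]\label{thm:lwe}
Fix $\gamma\in(0,1/2)$, and let the features and noise be standard Gaussian. There is a family of sensing matrices for which all nonzero eigenvalues of $\bSig$ have multiplicity two and the following hold.
\begin{enumerate}
\item[i.] Exhaustive search attains $\mathcal L(\widehat\bPi,\bPi^\star)=0$ with probability $1-o(1)$ whenever $t\geq m^{\gamma}\Gamma^2/\Delta$.
\item[ii.] Under the LWE assumption, no polynomial-time algorithm attains $\mathcal L(\widehat\bPi,\bPi^\star)=0$ with probability at least $1/2$ for all members of the family, all $\bPi^\star$, and all $t\geq m^{1-\gamma}\Gamma^2/\Delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lwe}.\end{IEEEproof}

\section{Conclusions}\label{sec7}
The sign ambiguity of spectral matching can be resolved in polynomial time with a polylogarithmic loss in entrywise accuracy. A simple spectrum is therefore enough to solve SLR efficiently at the rate $1/t$, whatever the eigenvectors are. Under the LWE assumption, multiplicity one is the only multiplicity bound that gives the sample size \eqref{exact}. The best approximation factor for \eqref{align} remains open between $\ln m/\ln\ln m$ and $\ln^3m$. We have also not shown that the dependence on $\Gamma$ is optimal.

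\appendices
\section{A Local-to-Global Lemma for Matchings}\label{app:glue}
Let $\cX$ be a set of $N$ points. A \emph{flow} is an antisymmetric function $F$ on $\cX\times\cX$, and $\dv F(y)=\sum_{y'}F(y,y')$. We use R\"acke's oblivious routing theorem in the linear form popularized by \cite{KLOS}. It enters only the analysis.

\begin{lemma}[R\"acke \cite{Rac}]\label{lem:racke}
Let $c(y,y')>0$ be symmetric capacities. There is a linear map $\mathcal R$ from zero-sum functions on $\cX$ to flows such that $\dv\mathcal Rb=b$ and
\begin{align*}
|F|\leq c\quad\Longrightarrow\quad|\mathcal R\dv F|\leq C_0\ln(2N)\,c ,
\end{align*}
where $C_0$ is an absolute constant.
\end{lemma}

In \cite{Rac}, $\mathcal R$ is a convex combination of tree routings. Each tree edge corresponds to a set $T\subset\cX$ and sends $b(T)$ units along a fixed path, so the routing is linear. The theorem there bounds the average load when each such path carries the capacity of the cut $T$. This capacity dominates $|b(T)|$ when $b=\dv F$ and $|F|\leq c$.

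Now let $d$ be a metric on $\cX$, and let a finite group $\cH$ act by isometries. For a function $\mu$ on $\cX$ and a subgroup $\cK$, write $h\mu(x)=\mu(h^{-1}x)$ and $\mu_{\cK}=|\cK|^{-1}\sum_{h\in\cK}h\mu$. Two measures of equal mass are \emph{$\beta$-close} if they have a coupling supported on pairs at distance at most $\beta$.

\begin{lemma}\label{lem:glue}
Let $f,g$ be the counting measures of two multisets of $m$ points in $\cX$, and let $\beta>0$. Suppose that every pair $y,y'\in\cX$ is fixed pointwise by some subgroup $\cK$ for which $(hf)_{\cK}$ and $g_{\cK}$ are $\beta$-close for all $h\in\cH$. Then the multisets have a perfect matching with all distances at most $C\beta\ln^2(2mN)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: smoothing.} Put $R=C\beta\ln(2N)$ and $1+\theta=e^{2\beta/R}$. For large $C$,
\begin{align}\label{theta}
(1+\theta)^4\leq2,\qquad 4\theta C_0\ln(2N)\leq1/2 .
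\end{align}
Define $w(x,y)=e^{-d(x,y)/R}/\sum_ze^{-d(x,z)/R}$. Then $w(hx,hy)=w(x,y)$ for $h\in\cH$, and
\begin{align}\label{ratio}
\frac{1}{1+\theta}\leq\frac{w(x',y)}{w(x,y)}\leq1+\theta\quad\text{if }d(x,x')\leq\beta .
\end{align}
For a measure $\mu$, set
\begin{align*}
\tilde\mu(y)&=\textstyle\sum_x\mu(x)w(x,y),\\
c_\mu(y,y')&=\textstyle\sum_x\mu(x)w(x,y)w(x,y').
\end{align*}
Note that $\sum_{y'}c_\mu(y,y')=\tilde\mu(y)$.

\emph{Step 2: invariant capacities.} Fix $y,y'$ and their subgroup $\cK$. As $\cK$ fixes both points, $c_\mu(y,y')=c_{\mu_{\cK}}(y,y')$ for every $\mu$. By the hypothesis and \eqref{ratio}, each $c_{hf}(y,y')$ is within a factor $(1+\theta)^2$ of $c_g(y,y')$. Let $c$ be the average of $c_{hf}$ over $h\in\cH$. It is positive and $\cH$-invariant, and \eqref{theta} gives
\begin{align}\label{cap}
c/2\leq c_{hf}\leq2c\qquad\text{for all }h\in\cH .
\end{align}
Take $\mathcal R$ from Lemma~\ref{lem:racke} for these capacities. Each $h^{-1}\mathcal Rh$ has the same two properties, and so does their average. We may therefore assume that $\mathcal R$ commutes with $\cH$.

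\emph{Step 3: one global flow.} Put $b=\tilde f-\tilde g$ and $\Phi=\mathcal Rb$. Fix $y,y'$ and $\cK$ as before. For $h\in\cK$,
\[
(\mathcal Rb)(y,y')=(\mathcal Rhb)(hy,hy')=(\mathcal Rhb)(y,y').
\]
Averaging gives $\Phi(y,y')=(\mathcal Rb_{\cK})(y,y')$.

Let $\varpi$ couple $f_{\cK}$ and $g_{\cK}$ within distance $\beta$, and define
\begin{multline*}
F(z,z')=\sum_{x,x'}\varpi(x,x')\big[w(x,z)w(x',z')\\-w(x,z')w(x',z)\big].
\end{multline*}
This is a flow with $\dv F=b_{\cK}$. By \eqref{ratio}, the bracket has magnitude at most $2\theta w(x,z)w(x,z')$. Hence $|F|\leq2\theta c_{f_{\cK}}\leq4\theta c$. Lemma~\ref{lem:racke} and \eqref{theta} yield $|\Phi(y,y')|\leq c(y,y')/2$. The pair was arbitrary, so \eqref{cap} gives $|\Phi|\leq c_f$ everywhere.

\emph{Step 4: rounding.} We transport $f$ to $g$ in three moves. First move $f$ to $\tilde f$ by the kernel $w$. Next send the mass $\Phi(y,y')_+$ from each $y$ to each $y'$ and leave the rest in place. This is feasible because $\sum_{y'}\Phi(y,y')_+\leq\tilde f(y)$, and it produces $\tilde f-\dv\Phi=\tilde g$. Finally, reverse the transport of $g$ to $\tilde g$ by $w$.

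Let $D=R\ln(5mN)$. The denominator of $w$ is at least $1$, so $w(x,\cdot)$ puts mass at most $1/(5m)$ farther than $D$ from $x$. The first and last moves thus each carry mass at most $1/5$ farther than $D$. Since $\Phi_+\leq c_f$, the middle move carries mass at most $2/5$ farther than $2D$. The composed coupling carries mass at most $4/5$ farther than $4D$.

For any $T\subseteq\cX$ with closed $4D$-neighborhood $T'$, it follows that $f(T)\leq g(T')+4/5$. Both masses are integers, so $f(T)\leq g(T')$. Hall's theorem gives a perfect matching within distance $4D$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:align}}\label{app:align}
Each $W_{\cK}$ is a pseudometric with $W_{\cK}\leq W$. It is unchanged when both arguments are multiplied by the same sign matrix. If $W_{\cK}(\bP,\bQ\bS_a)\leq\epsilon$ for $a=0,\dots,b$, the triangle inequality therefore gives
\begin{align}\label{product}
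W_{\cK}(\bQ,\bQ\bH)\leq2b\epsilon,\qquad\bH=\prod_{a=1}^b(\bS_0\bS_a).
\end{align}
The same holds with $\bar\bP,\bar\bQ$ in place of $\bP,\bQ$.

\emph{Good signs survive.} The shrinkage map is odd and $1$-Lipschitz. Every $\bS$ with $W(\bP,\bQ\bS)\leq\epsilon$ thus passes every test. This proves the first inclusion.

\emph{The row tests leave few patterns.} We claim that the $i$-th affine hull in Step 1 has at most $m$ distinct restrictions to $J_i$. Otherwise these restrictions form an affine space of dimension at least $r$. Then there are passing signs $\bS_0,\dots,\bS_r$ such that $\bS_0\bS_1,\dots,\bS_0\bS_r$ are linearly independent on $J_i$.

Let $\bH$ be the product of any subset of these $r$ matrices. By \eqref{product}, some row of $\bQ$ is within $2r\epsilon$ of $\bH\bq_i$ on $J_i$. By the definition of $J_i$, that row has the same signs as $\bH\bq_i$ there. Different products give different sign patterns. So $\bQ$ has at least $2^r>m$ rows, a contradiction.

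Thus $\cS$ and $\cH$ have at most $m$ restrictions to each $J_i$ throughout Step 3. In particular,
\begin{align}\label{index}
|\cH/\cK|\leq m^2\qquad\text{for }\cK=\cH\cap\cK_i\cap\cK_{i'},
\end{align}
and a vector supported in some $J_i$ has at most $m$ images under $\cH$.

\emph{Running time.} The $i$-th row test depends only on the restriction of $\bS$ to $J_i$. A passing restriction equals $(\sgn(p_{lj}q_{ij}))_{j\in J_i}$ for some row $l$, so there are at most $m$ candidates. Each is checked by bipartite matching, comparing absolute values outside $J_i$.

A pair test is constant on the cosets of $\cK$, of which there are at most $m^2$ in $\cS$. Row $l$ of $\bar\bQ$ is supported in $J_l$, so its $\cK$-orbit can be listed. Each coset is then checked by bipartite matching. Hulls, intersections, and restrictions are computed by Gaussian elimination. Every change lowers the dimension of $\cS$ or empties it, so there are at most $k+1$ changes.

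\emph{All surviving signs are good.} Assume that \eqref{align} has value at most $\epsilon$, and consider the final $\cS$ and $\cH$. Fix a pair $i,i'$ with its group $\cK$. The signs passing this pair test have affine hull $\cS$. By \eqref{index}, each $\bS\in\cS$ equals, modulo $\cK$, a product $\bS_0\prod_{a=1}^b(\bS_0\bS_a)$ of passing signs with $b\leq2r$. By \eqref{product},
\begin{align}\label{local}
W_{\cK}(\bar\bP,\bar\bQ\bS)\leq(4r+1)\epsilon\qquad\text{for all }\bS\in\cS .
\end{align}

Fix $\widehat\bS\in\cS$. Let $f$ and $g$ count the rows of $\bar\bQ\widehat\bS$ and $\bar\bP$. Let $\cX$ be the union of the $\cH$-orbits of these rows, with the $\ell_\infty$ metric. Each row of $|\bP|$ is within $\epsilon$ of some $|\bq_i|$, so each row of $\bar\bP$ is also supported in some $J_i$. Hence $|\cX|\leq2m^2$, and any two points of $\cX$ are fixed by one of the groups $\cK$.

Apply \eqref{local} to $\bS=\widehat\bS\bH$ with $\bH\in\cH$. It pairs the rows of $\bar\bP$ with $\cK$-images of the rows of $\bar\bQ\bS$. Applying a uniform element of $\cK$ to both members of each pair gives a coupling of $g_{\cK}$ and $(\bH f)_{\cK}$ within distance $(4r+1)\epsilon$. Lemma~\ref{lem:glue} therefore applies for every $\beta>(4r+1)\epsilon$, and
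\[
W(\bar\bP,\bar\bQ\widehat\bS)\lesssim\epsilon\ln^3m .
\]
Undoing the shrinkage adds at most $2(2r+1)\epsilon$. This proves the second inclusion.

Finally, the value of \eqref{align} is one of the numbers $|p_{lj}\pm q_{ij}|$. Running Algorithm 1 with each of them and keeping the best output gives the factor $\alpha$.

\section{Proof of Theorem~\ref{thm:perm}}\label{app:perm}
Relabel the observations so that $\bPi^\star=\bI_m$. Put
\begin{align*}
\omega=1+\frac{\sigma^2}{\lambda_k},\quad\sigma_0^2=\frac{\sigma^2}{\omega},\quad
\kappa=\frac{\lambda_1}{\delta},\quad\nu=\frac{m\sigma_0^2}{\lambda_k},
\end{align*}
so that $\Gamma=\omega(\kappa+\nu)$. Complete $\bv_1,\dots,\bv_k$ to an orthonormal basis. Set $\mu_l=\lambda_l$ for $l\leq k$. For $l>k$, set $\lambda_l=0$ and $\mu_l=\sigma_0^2$. Let $\bE=\widehat\bSig-\bSig$ and $\bz_i=(\bI_m-\bV\bV^T)\be_i$.

The projections of a sample on $\bv_l$ and $\bz_i$ have sub-Gaussian norms at most $2K\sqrt{\omega\mu_l}$ and $K\sqrt\omega\sigma_0$. Apply Bernstein's inequality \cite[Section 2.8]{Ver} to their products and take a union bound. With probability at least $1-m^{-10}$,
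\begin{align}\label{event}
|\bv_l^T\bE\bv_p|\leq\eta\sqrt{\mu_l\mu_p},\qquad|\bz_i^T\bE\bv_p|\leq\eta\sigma_0\sqrt{\mu_p}
\end{align}
for all $i,l,p\in[m]$, where $\eta=CK^2\omega\sqrt{\ln m/t}$. We work on this event. By the choice of $C_1$, $\xi$ is a large constant multiple of $\eta(\kappa+\nu)$. By the condition on $t$, $\alpha\xi\ln m$ is below any prescribed absolute constant.

\emph{Step 1: eigenvector errors.} The argument of this step follows the relative perturbation method of Jirak and Wahl \cite{JW}. Fix $j\leq k$. Since $|\lambda_j-\lambda_l|\geq\delta|j-l|$ for $l\leq k$,
\begin{align}\label{relrank}
\eta\sum_{l\neq j}\frac{\mu_l}{|\lambda_j-\lambda_l|}\leq\eta\big(2\kappa(1+\ln k)+\nu\big)\leq\frac14 .
\end{align}
Let $\vartheta\in[0,1]$. Suppose $\bSig+\vartheta\bE$ has an eigenvalue $\zeta$ with $|\zeta-\lambda_j|\leq\delta/2$ and unit eigenvector $\sum_lc_l\bv_l$. With $a=\sum_l\sqrt{\mu_l}|c_l|$, the eigenvalue equation and \eqref{event} give
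\begin{align}\label{eig}
|\zeta-\lambda_l||c_l|\leq\eta\sqrt{\mu_l}\,a .
\end{align}
For $l\neq j$ we have $|\zeta-\lambda_l|\geq|\lambda_j-\lambda_l|/2$. Summing and using \eqref{relrank} yields $a\leq\sqrt{\lambda_j}|c_j|+a/2$, so $a\leq2\sqrt{\lambda_j}|c_j|$. In particular $c_j\neq0$, since otherwise \eqref{eig} would make every $c_l$ zero. Taking $l=j$ in \eqref{eig} gives
\[
|\zeta-\lambda_j|\leq2\eta\lambda_j<\delta/2 .
\]
No eigenvalue ever equals $\lambda_j\pm\delta/2$. By continuity in $\vartheta$, the bounds therefore apply to $\zeta=\hat\lambda_j$ and its eigenvector $\bu_j$. For $l\neq j$,
\begin{align}\label{coef}
|c_l|\leq\frac{4\eta\sqrt{\mu_l\lambda_j}}{|\lambda_j-\lambda_l|},\quad\text{and so}\quad
1-c_j^2\lesssim\eta^2(\kappa^2+\nu).
\end{align}
Moreover, $\hat\lambda_j\bz_i^T\bu_j=\bz_i^T\bE\bu_j$ has magnitude at most $2\eta\sigma_0\sqrt{\lambda_j}$. Insert these bounds into
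\[
\hat b_{ij}=\sqrt{\hat\lambda_j}\Big(\sum_{l\leq k}\frac{c_lb_{il}}{\sqrt{\lambda_l}}+\bz_i^T\bu_j\Big).
\]
With $s_j^\star=\sgn(c_j)$, we obtain
\[
|s_j^\star\hat b_{ij}-b_{ij}|\lesssim\eta\sigma_0+\eta\kappa\sum_{l\leq k}\frac{|b_{il}|}{1+|j-l|}.
\]
The term $l=j$ uses $\eta^2(\kappa^2+\nu)\leq\eta\kappa$. Since $\sigma_0\leq(\kappa+\nu)\sqrt{\lambda_k/m}$, we conclude that
\begin{align}\label{entry}
|\widehat\bB\bS^\star-\bB|\leq\bT .
\end{align}

\emph{Step 2: nearby rows have comparable tolerances.} Let $\bG$ be the $k\times k$ matrix with entries $g_{jl}=1/(1+|j-l|)$. Its row sums are $\mathcal O(\ln m)$. The inequality $g_{jl}g_{lp}\leq g_{jp}(g_{jl}+g_{lp})$ gives $\bG^2\lesssim\bG\ln m$ entrywise. The rows $\btau_i=\xi(\sqrt{\lambda_k/m}\,\mathbf 1+\bG|\bb_i|)$ of $\bT$ thus satisfy
\begin{align}\label{taunorm}
\bG\btau_i\lesssim\btau_i\ln m,\quad\|\btau_i\|_2\lesssim\xi\big(\bar\lambda^{1/2}+\|\bb_i\|_2\big)\ln m .
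\end{align}
It follows that
\begin{align}\label{slow}
\big||\bb_l|-|\bb_i|\big|\leq3\alpha\btau_i+\btau_l\quad\Longrightarrow\quad\btau_l\leq2\btau_i .
\end{align}
Indeed, the premise gives $\btau_l-\btau_i\leq\xi\bG(3\alpha\btau_i+\btau_l)\leq(\btau_i+\btau_l)/3$.

\emph{Step 3: the embedded problem has value at most $2$.} The coordinates $\psi_i$ are invariant under sign changes, and the coordinates $\phi_j$ change sign with $x_j$. Let $\bx=\bS^\star\hat\bb_l$, so that $|\bx-\bb_l|\leq\btau_l$ by \eqref{entry}. Fix $i$.

If $\psi_i(\bx)=\psi_i(\bb_l)=3\alpha$, the $i$-th term of the maximum in \eqref{phi} vanishes at both points. Otherwise the premise of \eqref{slow} holds, so $\btau_l\leq2\btau_i$. Then $\psi_i$ and the $i$-th term in \eqref{phi} each differ by at most $2$ between the two points.

This bounds all coordinate differences by $2$, except for $\phi_j$ when $x_j$ and $b_{lj}$ have opposite signs. In that case every nonzero term has $\tau_{ij}\geq\tau_{lj}/2$, so
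\[
|\phi_j(\bx)|+|\phi_j(\bb_l)|\leq2(|x_j|+|b_{lj}|)/\tau_{lj}\leq2 .
\]

\emph{Step 4: decoding.} By Theorem~\ref{thm:align}, the output aligns the embedded rows within $2\alpha$. The coordinates $\psi_i$ are nonnegative, so resetting their signs to $+1$ cannot increase the error. Let $\widehat\bS\in\mathcal D_k$ be the signs of the coordinates $\phi_j$.

Suppose observed row $l$ is matched to $\bb_i$, and put $\bx=\widehat\bS\hat\bb_l$. As $\psi_i(\bb_i)=0$, we have $\psi_i(\bx)\leq2\alpha$, and so $\big||\bx|-|\bb_i|\big|\leq2\alpha\btau_i$. If $x_j$ and $b_{ij}$ have opposite signs, then
\[
\min\{|b_{ij}|/\tau_{ij},3\alpha\}\leq|\phi_j(\bb_i)|\leq2\alpha .
\]
In all cases $|\bx-\bb_i|\leq6\alpha\btau_i$. With $\bS=\bS^\star\widehat\bS$, \eqref{entry} and \eqref{taunorm} give
\[
\|\bS\bb_i-\bb_l\|_2\lesssim\alpha\xi\big(\bar\lambda^{1/2}+\|\bb_i\|_2+\|\bb_l\|_2\big)\ln m .
\]
Substitute $\|\bb_i\|_2\leq\|\bb_l\|_2+\|\bS\bb_i-\bb_l\|_2$ and absorb the last term on the left. Squaring gives $\mathcal L\lesssim\alpha^2\xi^2\ln^2m$, which is \eqref{permbound}. Under \eqref{exact} this is below $\Delta$, so $\mathcal L=0$.

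\section{Proofs of Theorems~\ref{thm:ls} and \ref{thm:floor}}\label{app:ls}
Again take $\bPi^\star=\bI_m$. Let $\bM$ be the orthogonal projector onto the range of $\widehat\bPi\bA$, so that $\widehat\bPi\bA\widehat\bX=\bM\bY$. Write $\bA\bX^\star=\bB\bZ$, where $\bZ$ has independent isotropic $K$-sub-Gaussian columns. Then
\[
mt\,\mathcal E=\|\bM\bN\|_F^2+\|(\bI_m-\bM)\bB\bZ\|_F^2 .
\]
For a fixed permutation, $\|\bM\bN\|_F\leq\sigma(\sqrt{nt}+3\sqrt{m\ln m})$ except with probability $m^{-9m/2}$. So this holds for all $m!$ permutations except with probability $m^{-10}$. Since $\Gamma\geq n$, we have $t\geq CK^4(n+\ln m)$. Hence $\|\bZ\|_2^2\leq2t$ except with probability $m^{-10}$ \cite[Theorem 4.6.1]{Ver}. On these events,
\begin{align}\label{split}
\mathcal E\leq\sigma^2\Big(\sqrt{\frac nm}+3\sqrt{\frac{\ln m}{t}}\Big)^2+\frac2m\|(\bI_m-\bM)\bB\|_F^2 .
\end{align}

\emph{Theorem~\ref{thm:ls}.} Let $\bS$ attain the minimum in \eqref{loss}. The matrix $\bI_m-\bM$ annihilates $\widehat\bPi\bB\bS$. Thus
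\[
\|(\bI_m-\bM)\bB\|_F^2\leq\|\bB-\widehat\bPi\bB\bS\|_F^2\leq2m\bar\lambda\,\mathcal L(\widehat\bPi,\bPi^\star).
\]
Theorem~\ref{thm:perm} and \eqref{split} complete the proof.

\emph{Theorem~\ref{thm:floor}.} The condition on $t$ implies that of Theorem~\ref{thm:perm}, and it gives $\xi<h/(2m+2)$. By \eqref{coef},
\[
\|\bU-\bV\bS^\star\|_{\max}\leq\xi,\quad\|(\bI_m-\bV\bV^T)\bU\|_F\leq4\eta\sqrt{n\nu}.
\]
The rounding is odd and jumps only at the breakpoints and their negatives. The first bound therefore gives the exact identity $\varphi(\bU)=\varphi(\bV)\bS^\star$. The second gives $\|\bU\bU^T-\bV\bV^T\|_2\leq4\eta\sqrt{n\nu}$. Also, $\|\varphi(\bV)-\bV\|_F\leq2h\sqrt{mn}=1/2$. It follows that
\[
\|\bP-\bQ\bS^\star\|_{\max}\leq\epsilon:=6\eta\sqrt{n\nu},
\]
and that $\bQ=\bV\mathbf F$ with $\mathbf F=\bV^T\varphi(\bV)$ and $\|\mathbf F^{-1}\|_2\leq2$.

By Theorem~\ref{thm:align}, $\|\widehat\bPi\bQ\widehat\bS-\bQ\bS^\star\|_F\leq2\alpha\epsilon\sqrt{mn}$. Since $\bI_m-\bM$ annihilates $\widehat\bPi\bQ$, we get $\|(\bI_m-\bM)\bV\|_F\leq4\alpha\epsilon\sqrt{mn}$. The last term of \eqref{split} is thus at most a constant times
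\[
\alpha^2\eta^2n^2\lambda_1\nu\leq\alpha^2\eta^2n^2m\kappa\sigma^2\leq\frac{\alpha^2}{m}\cdot\frac{\sigma^2n}{m},
\]
where we used $\eta^2\kappa\leq\xi^2\leq1/(m^3n)$. The first term of \eqref{split} is $(1+\mathcal O(1/m))\sigma^2n/m$.

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}
We use the Label Cover consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}. For an integer $a\geq2$, a 3-SAT formula of size $N$ can be converted in time $N^{\mathcal O(\ln a)}$ into the following data: a bipartite graph, an alphabet $[L]$ with $L=a^{\mathcal O(1)}$, and a map $\rho_e:[L]\to[L]$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $\rho_e$ sends the label of $v$ to that of $v'$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $1/a$ fraction.

Following the encoding idea of \cite{ABSS}, introduce bits $x_{v,b}$ and the equations, modulo two,
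\begin{align}\label{lin}
\sum_bx_{v,b}=1,\qquad x_{v',b'}=\sum_{b\in\rho_e^{-1}(b')}x_{v,b},
\end{align}
for all vertices, edges, and labels. Use auxiliary bits to split them into equations on at most three variables. Give each bit $x$ a coordinate, whose sign will be $(-1)^x$. The rows of $\bP,\bQ$ come in blocks, and unspecified coordinates are zero.
\begin{itemize}
\item \emph{Equation blocks} are parity gadgets as in \cite{CFI}. On the coordinates of the equation, $\bQ$ gets the points $a(-1)^{\bz}$ for binary $\bz$ of even weight. The matrix $\bP$ gets those for which $\bz$ solves the equation.
\item \emph{Vertex blocks} lie on the $L$ coordinates of a vertex. Both matrices get the points $\bp(\bz)=(a-\|\bz\|_1)(-1)^{\bz}$, one for each $\bz\in\{0,1\}^L$ with $\|\bz\|_1\leq a$.
\end{itemize}
One further coordinate equals $ai$ on all rows of the $i$-th block.

Suppose a labeling satisfies every edge, and let $x_{v,b}$ indicate the label of $v$. The equation blocks then match exactly. In a vertex block only one coordinate $b$ is flipped. Match $\bz$ to $\bz\oplus\be_b$ when the latter has weight at most $a$, at distance $1$. Every remaining $\bz$ has $\bp(\bz)=\mathbf 0$ and is matched to itself. So \eqref{align} has value at most $1$.

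Conversely, suppose the value is below $a$. The last coordinate forces each block to match itself, and so \eqref{lin} holds. Let $\bx_v$ be the bits of vertex $v$. The flipped point $\bp(\mathbf 0)$ is $a(-1)^{\bx_v}$. It is at distance below $a$ from $\bp(\bz)$ only if $\bz=\bx_v$ and $\|\bz\|_1<a$. Each $\bx_v$ thus marks a nonempty set of fewer than $a$ labels.

Choose a marked label independently and uniformly at each vertex. By \eqref{lin}, the label chosen at $v'$ has a marked preimage at $v$. Each edge is therefore satisfied with probability above $1/a$, and the formula is satisfiable.

Take $a=\lceil\ln N\rceil$. The construction has size at most $N^{\mathcal O(\ln a)}(L+1)^a=e^{\mathcal O(a\ln a)}=N^{\mathcal O(\ln\ln N)}$. Hence $a\gtrsim\ln m/\ln\ln m$, and any approximation factor below $a$ decides the formula.

\section{Proof of Theorem~\ref{thm:lwe}}\label{app:lwe}
We take $C_2$ large in terms of $\gamma$, and then $d$ large. Exponents written $d^{\mathcal O(1)}$ do not depend on $C_2$. Call the LWE matrix $\bG$ \emph{good} if its entries are nonzero and no $\bs\neq\mathbf 0$ puts all entries of $\bG\bs$ in $[-q/8,q/8]$ modulo $q$. A uniform $\bG$ is good except with probability at most $d^3/q+q^d2^{-d^2}=o(1)$. The family has one matrix for each good $\bG$.

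\emph{Construction.} Compute $\bG\bs$ by partial sums. This gives a circuit with $r\leq d^3$ nodes, including $d$ inputs and $d^2$ outputs. Its gates have the form $z_c=uz_a+u'z_b$, with distinct nodes $a,b,c$ and nonzero $u,u'\in\mathbb Z_q$. Let $\mathcal Z\subset\mathbb Z_q^r$ be the assignments satisfying all gates.

Identify $\Real^{2r}$ with $\mathbb C^r$, and put $\chi(x)=e^{2\pi\mathrm ix/q}$. For $\bz\in\mathbb Z_q^r$, the matrix $\bA(\bz)$ has the following rows.
\begin{itemize}
\item \emph{Gate rows}: for each gate and all $x,y\in\mathbb Z_q$, the row $\chi(x)\be_a+\chi(y)\be_b+\chi(ux+u'y)\be_c$.
\item \emph{Ring rows}: for each node $j\in[r]$ and $x\in\mathbb Z_q$, $q(j+r-g_j)$ copies of $\chi(x)\be_j$. Here $g_j\leq r$ counts the gates containing $j$.
\item \emph{Marker rows}: for each output $j$, one copy of $\chi(z_j)\be_j/q$ and four copies of $\mathrm i\chi(z_j)\be_j/(2q)$.
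\end{itemize}
The sensing matrix is $\bA=\bA(\mathbf 0)$. For uniform $x,y$, any two of $x$, $y$, and $ux+u'y$ are independent and uniform. So $\bA^T\bA$ is diagonal. Its value on plane $j$ is $q^2(j+r)/2$, plus $q^{-2}$ if $j$ is an output. All nonzero eigenvalues have multiplicity two, and
\[
m\asymp q^2r^2,\quad\delta\asymp q^2,\quad\Gamma\asymp r,\quad\bar\lambda\asymp1 .
\]
Up to column order, we may take $\bB=\bA$. For $\bz\in\mathcal Z$, rotating each plane $j$ by $\chi(z_j)$ permutes the gate and ring rows. Hence
\begin{align}\label{orbit}
\bA(\bz)=\bPi_{\bz}\bA\bR_{\bz}
\end{align}
for a permutation $\bPi_{\bz}$ and this rotation $\bR_{\bz}$.

\emph{Separation.} Let $\bR$ act orthogonally on each plane. Suppose every row of $\bPi\bA\bR-\bA$ has norm at most $1/(100q)$. We claim that $\bPi\bA=\bA$.

The map $\bR$ preserves the modulus of each coordinate, so matched rows have the same pattern of moduli. By the ring rows, $\bR$ is within $1/(100q)$ on plane $j$ of an isometry $\chi(x)\mapsto\chi(z_j+\varsigma_jx)$, with $z_j\in\mathbb Z_q$ and $\varsigma_j=\pm1$. Distinct values of $\chi$ are at least $4/q$ apart, so these isometries preserve the rows of each gate exactly. That is, for all $x,y$,
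\[
z_c+\varsigma_c(ux+u'y)=u(z_a+\varsigma_ax)+u'(z_b+\varsigma_by).
\]
Thus $\bz\in\mathcal Z$ and $\varsigma_a=\varsigma_b=\varsigma_c$.

On an output plane, the markers show that $\bR$ moves both $1$ and $\mathrm i$ by at most $1/50$. So $\varsigma_j=1$ and $|z_j|\leq q/8$ there. Every node is linked by gates to an output, so all $\varsigma_j=1$. Goodness of $\bG$ gives $\bz=\mathbf 0$. Hence $\bR$ is within $1/(100q)$ of the identity. Distinct rows of $\bA$ are at least $1/(2q)$ apart, and the claim follows.

It follows that $\mathcal L(\bPi,\bPi')=0$ only if $\bPi\bA=\bPi'\bA$, and that $\Delta\gtrsim q^{-2}$. Swapping two unequal markers shows that $\Delta\asymp q^{-2}$.

\emph{Part i.} Let $\widehat\bPi$ minimize $\|\widehat\bSig-\bPi\bSig\bPi^T\|_{\max}$, and take $\bPi^\star=\bI_m$. With probability $1-o(1)$, the matrix $\bSig'=\widehat\bPi\bSig\widehat\bPi^T$ satisfies $\|\bSig'-\bSig\|_{\max}\leq\epsilon:=C\sqrt{\ln m/t}$. Then $\|\bSig'-\bSig\|_2\leq m\epsilon$. Applying the Davis--Kahan theorem \cite{YWS} to each eigenspace gives $\|\widehat\bPi\bV\bR-\bV\|_F\leq d^{\mathcal O(1)}\epsilon$ for an orthogonal $\bR$ commuting with $\bLam$. The entries of $\bSig$ are bounded by $3$, so every row of
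\[
\widehat\bPi\bB\bR-\bB=(\bSig'\widehat\bPi\bV\bR-\bSig\bV)\bLam^{-1/2}
\]
has norm at most $\sqrt{m/\lambda_k}\,d^{\mathcal O(1)}\epsilon=d^{\mathcal O(1)}\epsilon$. So $\mathcal L<\Delta$ once $t\geq q^2d^{\mathcal O(1)}\ln m$. For large $C_2$, this threshold is below $m^\gamma\Gamma^2/\Delta$.

\emph{Part ii.} Suppose such an algorithm exists. Given an LWE instance, let $\bz\in\mathcal Z$ be the unknown assignment with inputs $\bs$. The matrix $\bA(\bz)$ depends only on the outputs $\bG\bs$. Form $\widetilde\bA$ in the same way from the observed $\bG\bs+\bw$. With probability $1-o(1)$,
\[
\|\widetilde\bA-\bA(\bz)\|_F^2\lesssim\|\bw\|_2^2/q^4\lesssim d^3/q^4 .
\]
Generate $t=\lceil Cm^{1-\gamma}\Gamma^2q^2\rceil\leq q^{4-2\gamma}d^{\mathcal O(1)}$ samples $\widetilde\bA\bx+\bn$ with standard Gaussian $\bx,\bn$. By conditioning on the features, their Kullback--Leibler divergence from samples $\bA(\bz)\bx+\bn$ is at most
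\[
\frac t2\|\widetilde\bA-\bA(\bz)\|_F^2\leq q^{-2\gamma}d^{\mathcal O(1)}=o(1).
\]
By \eqref{orbit}, the latter samples follow \eqref{model} with $\bPi^\star=\bPi_{\bz}$. By Pinsker's inequality, the algorithm run on the generated samples returns $\widehat\bPi$ with $\widehat\bPi\bA=\bPi_{\bz}\bA$ with probability at least $1/2-o(1)$.

At a position where $\widetilde\bA$ has the ring row $\be_j$, the matrix $\bPi_{\bz}\bA$ has the row $\chi(-z_j)\be_j$. This reveals $\bz$, and hence $\bs$, in time polynomial in $d$. That contradicts the LWE assumption.

\begin{thebibliography}{99}
\bibitem{UHV} J.~Unnikrishnan, S.~Haghighatshoar, and M.~Vetterli, ``Unlabeled sensing with random linear measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{PWC18} A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade, ``Linear regression with shuffled data: Statistical and computational limits of permutation recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
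\bibitem{LS} H.~Liu and A.~Scaglione, ``Shuffled linear regression via spectral matching,'' arXiv:2410.00078, 2024.
\bibitem{PWC17} A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade, ``Denoising linear models with permuted data,'' arXiv:1704.07461, 2017.
\bibitem{HRS} Y.~Han, P.~Rigollet, and G.~Stepaniants, ``Covariance alignment: From maximum likelihood estimation to Gromov--Wasserstein,'' arXiv:2311.13595, 2023.
\bibitem{ZL} H.~Zhang and P.~Li, ``Optimal estimator for unlabeled linear regression,'' in \emph{Proc. ICML}, 2020.
\bibitem{NSX} X.~Niu, T.~Schramm, and J.~Xu, ``High-dimensional Procrustes matching via tree counts,'' arXiv:2607.08538, 2026.
\bibitem{Li} Z.~Li, ``A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials,'' arXiv:2504.03097, 2025.
\bibitem{Ume} S.~Umeyama, ``An eigendecomposition approach to weighted graph matching problems,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~10, 1988.
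\bibitem{Zh} Y.~Zhang, ``Unseeded low-rank graph matching by transform-based unsupervised point registration,'' arXiv:1807.04680, 2018.
\bibitem{GL} S.~Gong and Z.~Li, ``The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime,'' arXiv:2402.15095, 2024.
\bibitem{Kur} V.~Kurlin, ``Polynomial-time algorithms for continuous metrics on atomic clouds of unordered points,'' \emph{MATCH Commun. Math. Comput. Chem.}, vol.~91, 2024.
\bibitem{ABK} Y.~Aflalo, A.~Bronstein, and R.~Kimmel, ``On convex relaxation of graph isomorphism,'' \emph{Proc. Natl. Acad. Sci.}, vol.~112, 2015.
\bibitem{DL} N.~Dym and Y.~Lipman, ``Exact recovery with symmetries for Procrustes matching,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{LM} F.~T. Leighton and G.~L. Miller, ``Certificates for graphs with distinct eigenvalues,'' manuscript, 1979.
\bibitem{BGM} L.~Babai, D.~Yu. Grigoryev, and D.~M. Mount, ``Isomorphism of graphs with bounded eigenvalue multiplicity,'' in \emph{Proc. STOC}, 1982.
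\bibitem{HDS} S.~Hordan, N.~Dym, and T.~Seppelt, ``Weisfeiler--Leman is incomplete on simple spectrum graphs, so canonicalize them,'' arXiv:2605.23446, 2026.
\bibitem{YWS} Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, vol.~102, 2015.
\bibitem{Reg} O.~Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol.~56, 2009.
\bibitem{KLOS} J.~A. Kelner, Y.~T. Lee, L.~Orecchia, and A.~Sidford, ``An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations,'' in \emph{Proc. SODA}, 2014.
\bibitem{Rac} H.~R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. STOC}, 2008.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{JW} M.~Jirak and M.~Wahl, ``Relative perturbation bounds with applications to empirical covariance operators,'' \emph{Adv. Math.}, vol.~412, 2023.
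\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{Raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol.~54, 1997.
\bibitem{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol.~12, 1992.
\end{thebibliography}
\end{document}
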